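# Differentially Private Stochastic Gradient Descent versus the Gaussian Mechanism: Single Crossing of Privacy Profiles after Any Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(\epsilon,\delta)$ guarantees of differentially private stochastic gradient descent (DP-SGD) are computed numerically, and basic properties of the resulting privacy profile have remained conjectural. We prove that, under add/remove adjacency, this profile crosses the profile of any Gaussian mechanism at most once, and from below. The result holds for every number of steps, noise level and sampling rate, with Poisson or fixed-size subsampling. It settles two conjectures. Removing a record is always at least as costly as adding one, as conjectured by Lebeda, Regehr, Kamath and Steinke. Poisson subsampling beats deterministic batching up to a single threshold in $\epsilon$ and loses beyond it, as conjectured by Chua et al. We also determine the exact worst-case profile of DP-SGD given only one reported pair $(\epsilon,\delta)$. Finally, we show that a Rényi bound of a single order gives DP-SGD the profile of the matching Gaussian mechanism over an explicit range of $\epsilon$, which no general-purpose conversion can do. The proofs rest on Ehrhard's inequality and are non-asymptotic.

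## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) (Abadi et al., 2016) is the standard method for training neural networks with a privacy guarantee. That guarantee is a curve $\epsilon\mapsto\delta(\epsilon)$, called the privacy profile. For the Gaussian mechanism the profile has a closed form. For DP-SGD, which composes many subsampled Gaussian mechanisms, it is evaluated by numerical convolution (Koskela et al., 2020; Gopi et al., 2021) or bounded through Rényi differential privacy (RDP) (Mironov, 2017).

These methods treat one configuration at a time, and they leave structural questions open. An accountant must compute one profile for removing a record and another for adding one. Lebeda et al. (2025, Conjecture 12) conjectured that, with Gaussian noise, the first is always the larger. They also found that the statement fails for Laplace noise after two steps. Chua et al. (2024) proved that Poisson subsampling is more private than deterministic batching at small $\epsilon$ and less private at large $\epsilon$, and conjectured that the order changes exactly once (their Conjecture 4.3). Both questions concern the sign of a difference between two profiles, and composition does not generally preserve such signs.

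We answer both questions with one theorem. (1) We prove that the parameter of the Gaussian mechanism that matches DP-SGD at $\epsilon$ is monotone in $\epsilon$ (Theorem 3.3). (2) We deduce the two conjectures (Theorems 3.4 and 4.1). (3) We obtain a conversion from RDP to $(\epsilon,\delta)$-DP that is exact for the Gaussian mechanism on an explicit range and remains valid for DP-SGD (Theorem 3.5). (4) We show that, among all DP-SGD configurations with the same $(\epsilon_0,\delta_0)$, full-batch training is the least private at every $\epsilon\in[0,\epsilon_0]$ (Theorem 4.2). For example, every configuration accounted at $(8,10^{-5})$ has membership inference advantage below $0.60$, while a general $(8,10^{-5})$-DP mechanism can have advantage above $0.999$.

## 2 Background and Related Work

Mironov et al. (2019) showed that removal is worse than addition for the subsampled Gaussian mechanism in Rényi divergence. Zhu et al. (2022) proved the corresponding statement for the profile of a single step and developed accounting by dominating pairs. Neither result orders the profiles after composition. Dominating pairs that consist of a Gaussian mixture and a Gaussian also arise for groups of records (Ganesh, 2024), for balls-and-bins sampling (Chua et al., 2025; Feldman and Shenfeld, 2025), and for correlated noise (Choquette-Choo et al., 2024; Schuchardt and Kalinin, 2026).

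Gaussian differential privacy was introduced by Dong et al. (2022). Liu et al. (2022) proposed describing a profile by the Gaussian parameter that matches it at each $\epsilon$, and we use their description. Hayes et al. (2023) and Kaissis et al. (2024) observed that DP-SGD configurations with equal $(\epsilon,\delta)$ can differ in their vulnerability to attacks. Gomez et al. (2025) found that a Gaussian profile often fits DP-SGD closely, and Nasr et al. (2023) used Gaussian profiles to extrapolate the results of audits.

General conversions from RDP are given by Balle et al. (2020), Canonne et al. (2020) and Asoodeh et al. (2021). No conversion that is valid for all mechanisms recovers the Gaussian profile (Zhu et al., 2022). The saddle-point accountant of Alghamdi et al. (2023) avoids this loss by using further derivatives of the cumulant generating function, and its rigorous bounds carry a Berry–Esseen error term.

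Our main tool is the inequality of Ehrhard (1983). Its consequence for convex functions of a Gaussian vector (Lemma B.1) is known; see Kwapień (1994) and Paouris and Valettas (2018). Chen (2023) proved a related convexity property for their moment generating functions. We combine Ehrhard's inequality with a count of sign changes in the style of Karlin and Novikoff (1963). To our knowledge, neither of the two conjectures has been proved before.

**Definition 2.1 (Privacy profile).** For distributions $P,Q$ and $\epsilon\in\mathbb R$, let
$$\delta_{P\|Q}(\epsilon):=\sup_A\{P(A)-e^\epsilon Q(A)\}.$$
The pair $(P,Q)$ *dominates* $(P',Q')$ if $\delta_{P'\|Q'}\le\delta_{P\|Q}$ on $\mathbb R$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\delta_{\mathcal M(D)\|\mathcal M(D')}(\epsilon)\le\delta$ for all adjacent $D,D'$, taken in either order.

Datasets are adjacent when one is obtained from the other by removing a record. If $L=\log(dP/dQ)$, then $\delta_{P\|Q}(\epsilon)=E_Q(e^L-e^\epsilon)_+$, and the Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log E_Qe^{\alpha L}$. Taking complements in the definition gives
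$$\delta_{Q\|P}(\epsilon)=1-e^\epsilon+e^\epsilon\,\delta_{P\|Q}(-\epsilon).\tag{1}$$

We write $N_\theta$ for the Gaussian distribution with mean $\theta$ and identity covariance, and $\phi,\Phi$ for the standard normal density and distribution function. If $\|\theta\|=m>0$, the profile of $(N_\theta,N_0)$, in either order, is (Balle and Wang, 2018)
$$\Gamma(m,\epsilon):=\Phi\!\left(\frac m2-\frac\epsilon m\right)-e^\epsilon\,\Phi\!\left(-\frac m2-\frac\epsilon m\right).\tag{2}$$
We set $\Gamma(0,\epsilon)=(1-e^\epsilon)_+$. Since $\partial_m\Gamma=\phi(\epsilon/m-m/2)$, the function $\Gamma(\cdot,\epsilon)$ increases strictly and continuously from $(1-e^\epsilon)_+$ to $1$.

## 3 Privacy Profiles for SGD with Subsampling

This section contains the single-crossing theorem and its consequences for accounting. We first reduce DP-SGD to a pair of distributions, and then state each result for the whole class of such pairs.

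### 3.1 Gaussian Mixture Pairs: Definition and Initial Reduction

After scaling the clipping threshold to one, DP-SGD releases
$$Y_t=\sum_{i\in B_t}g_t(x_i)+\sigma_tZ_t,\qquad t=1,\dots,T.\tag{3}$$
The $Z_t$ are standard Gaussian vectors, and all noises and minibatches are independent. The clipped gradient $g_t$ satisfies $\|g_t(x)\|\le1$ and may depend arbitrarily on $Y_1,\dots,Y_{t-1}$. A *configuration* fixes $T$, the noise levels $\sigma_t>0$ and the sampling scheme.

Let $D$ consist of $D'$ and one additional record, with $|D|=n\ge2$. Define
$$\delta_{\rm rem}(\epsilon):=\sup\delta_{\mathcal M(D)\|\mathcal M(D')}(\epsilon),\qquad \delta_{\rm add}(\epsilon):=\sup\delta_{\mathcal M(D')\|\mathcal M(D)}(\epsilon),$$
where $\mathcal M$ outputs $(Y_1,\dots,Y_T)$ and the suprema run over datasets and gradient rules. The profile of the configuration is the maximum of these two functions.

**Definition 3.1.** A *Gaussian mixture pair* is a pair $P=\sum_jp_jN_{\theta_j}$, $Q=N_0$ on $\mathbb R^d$, with finitely many distinct means $\theta_j$ and weights $p_j>0$. It is *nondegenerate* if there are at least two means. Its *radius* is $R:=\max_j\|\theta_j\|$.

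A product of Gaussian mixture pairs is again such a pair.

**Proposition 3.2.** Let $S_1,\dots,S_T$ be independent, with the following laws.

| Sampling at step $t$ | Law of $S_t$ |
|---|---|
| Poisson, rate $q_t$ | $\mathrm{Bernoulli}(q_t)$ |
| Fixed size $b_t<n$, without replacement | $2\cdot\mathrm{Bernoulli}(b_t/n)$ |
| Fixed size $b_t$, with replacement | $2\cdot\mathrm{Binomial}(b_t,1/n)$ |

Let $P=E[N_\theta]$ with $\theta=(S_t/\sigma_t)_{t\le T}$, and let $Q=N_0$. Then $\delta_{\rm rem}=\delta_{P\|Q}$ and $\delta_{\rm add}=\delta_{Q\|P}$.

The first two rows are known (Zhu et al., 2022; Lebeda et al., 2025). Appendix A proves all three, using the minibatch couplings of Birrell et al. (2024) for fixed-size sampling. The theorems below also apply to the other mixture pairs mentioned in Section 2.

### 3.2 Single Crossing

For a Gaussian mixture pair, $(1-e^\epsilon)_+\le\delta_{P\|Q}(\epsilon)<1$. There is therefore a unique *matching parameter* $\mu(\epsilon)\ge0$ such that
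$$\delta_{P\|Q}(\epsilon)=\Gamma(\mu(\epsilon),\epsilon),\qquad\epsilon\in\mathbb R.\tag{4}$$
If there is only one mean, then $\mu\equiv R$. In Appendix B we prove the following for all other pairs.

**Theorem 3.3 (Single Crossing).** Let $(P,Q)$ be a nondegenerate Gaussian mixture pair, and let $l_0:=\inf\log(dP/dQ)\in[-\infty,0)$. Then $\mu(\epsilon)=0$ for $\epsilon\le l_0$. On $(l_0,\infty)$ the function $\mu$ is positive and strictly increasing, and $\mu(\epsilon)\to R$ as $\epsilon\to\infty$.

The proof treats the entire training run at once. Its privacy loss is a convex function of all the Gaussian noise. By Ehrhard's inequality, it has the same law as a convex function of one Gaussian variable. The privacy loss of a Gaussian mechanism is an affine function of that variable, and a convex function crosses an affine one at most twice. Integrating to obtain the profiles removes one of the two crossings.

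### 3.3 Adding versus Removing a Record

Identity (1) holds both for $(P,Q)$ and for Gaussian pairs. Together with (4), it gives
$$\delta_{Q\|P}(\epsilon)=\Gamma(\mu(-\epsilon),\epsilon).\tag{5}$$
For $\epsilon>0$ and a nondegenerate pair, Theorem 3.3 gives $\mu(-\epsilon)<\mu(0)<\mu(\epsilon)$. Since $\Gamma$ increases strictly in its first argument, we obtain the next theorem.

**Theorem 3.4 (Removal Is the Worst Case).** For every Gaussian mixture pair and every $\epsilon\ge0$,
$$\delta_{Q\|P}(\epsilon)\le\Gamma(\mu(0),\epsilon)\le\delta_{P\|Q}(\epsilon).\tag{6}$$
Both inequalities are strict if $\epsilon>0$ and the pair is nondegenerate. In particular, $\delta_{\rm add}(\epsilon)\le\delta_{\rm rem}(\epsilon)$ for all $\epsilon\ge0$ and every configuration in Proposition 3.2.

The case of Poisson subsampling with constant $q_t$ and $\sigma_t$ is Conjecture 12 of Lebeda et al. (2025). The middle term of (6) is the profile of the Gaussian mechanism with the same total variation distance as $(P,Q)$.

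### 3.4 Converting RDP Bounds

The same convexity relates the profile to Rényi divergences. The following result is proved in Appendix C. Its hypothesis concerns only removal, while its conclusion covers both directions.

**Theorem 3.5 (RDP Conversion).** Let $(P,Q)$ be a Gaussian mixture pair with $D_\alpha(P\|Q)\le\rho$, where $\alpha>1$ and $\rho>0$. Put $m:=\sqrt{2\rho/\alpha}$ and $\delta:=\max\{\delta_{P\|Q},\delta_{Q\|P}\}$. For every $\epsilon\ge0$,
$$\delta(\epsilon)\le\frac{e^{(\alpha-1)(\rho-\epsilon)}}{\sqrt{2\pi}\,m\,\alpha(\alpha-1)}.\tag{7}$$
Moreover,
$$\delta(\epsilon)\le\Gamma(m,\epsilon)\qquad\text{whenever}\qquad0\le\epsilon\le\left(\alpha-\tfrac12\right)m^2-\frac1{\alpha-1}.\tag{8}$$

The pair $(N_m,N_0)$ has $D_\alpha=\rho$ and profile $\Gamma(m,\cdot)$. Hence the bound (8) cannot be improved at any point of its range.

### 3.5 Comparison with the Standard Conversion

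The conversion of Balle et al. (2020) and Canonne et al. (2020) is
$$\delta_{P\|Q}(\epsilon)\le\frac{e^{(\alpha-1)(\rho-\epsilon)}}{\alpha}\left(1-\frac1\alpha\right)^{\alpha-1}.\tag{9}$$
The ratio of (7) to (9) is at most $e/(\sqrt{2\pi}(\alpha-1)m)$. Thus (7) is tighter whenever $(\alpha-1)m\ge1.09$, and the improvement grows linearly in $(\alpha-1)m$. It requires no input beyond what an RDP accountant already computes.

As an illustration, take Poisson subsampling with $q=0.002$, $\sigma=3$ and $T=150{,}000$. The formula of Mironov et al. (2019) for integer orders,
$$D_\alpha(P\|Q)=\frac T{\alpha-1}\log\sum_{j=0}^\alpha\binom\alpha j(1-q)^{\alpha-j}q^je^{j(j-1)/(2\sigma^2)},$$
gives $D_{16}\le0.5661$. At $\epsilon=1$, the bounds (9), (7) and (8) are approximately $3.5\times10^{-5}$, $9.3\times10^{-6}$ and $8.8\times10^{-6}$, respectively.

## 4 Comparison Between Subsampled and Deterministic Batches

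With deterministic batches, the worst-case profile of DP-SGD is Gaussian. Theorem 3.3 therefore compares subsampled and deterministic training. We make the comparison first at equal noise and then at equal reported privacy. The proofs are in Appendix D.

### 4.1 Comparison at Equal Noise

Chua et al. (2024) consider one epoch of $T$ steps with noise level $\sigma$. They model an absent record by a zero gradient, which for Poisson subsampling is equivalent to removing it. Deterministic batching then has profile $\delta_{\mathcal D}(\epsilon)=\Gamma(1/\sigma,\epsilon)$. Poisson subsampling at rate $1/T$ has profile $\delta_{\mathcal P}=\max\{\delta_{\rm rem},\delta_{\rm add}\}$. The following theorem proves their Conjecture 4.3.

**Theorem 4.1 (A Single Threshold).** For every $\sigma>0$ and $T\ge2$ there is an $\epsilon_*>0$ such that $\delta_{\mathcal P}(\epsilon)<\delta_{\mathcal D}(\epsilon)$ for $0\le\epsilon<\epsilon_*$, and $\delta_{\mathcal P}(\epsilon)>\delta_{\mathcal D}(\epsilon)$ for $\epsilon>\epsilon_*$.

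### 4.2 Comparison at Equal $(\epsilon,\delta)$

A trained model is often released with one pair $(\epsilon_0,\delta_0)$ and without its configuration. The next theorem gives the best bound on the profile that this information allows.

**Theorem 4.2 (The Profile Implied by One Point).** Let $\epsilon_0\ge0$ and $\delta_0\in(0,1)$, and define $m_0$ by $\Gamma(m_0,\epsilon_0)=\delta_0$. Let $(P,Q)$ be a Gaussian mixture pair with $\delta_{P\|Q}(\epsilon_0)\le\delta_0$.

**(a)** For every $\epsilon\ge0$,
$$\max\{\delta_{P\|Q}(\epsilon),\delta_{Q\|P}(\epsilon)\}\le\max\{\Gamma(m_0,\epsilon),\delta_0\}.\tag{10}$$
For each such $\epsilon$, the right side equals the supremum of the left side over all Poisson configurations that satisfy the hypothesis.

**(b)** Suppose $(P,Q)$ dominates $(\mathcal M(D),\mathcal M(D'))$. A test for the presence of the additional record with false positive rate $a\in[\Phi(-\epsilon_0/m_0-m_0/2),1)$ has true positive rate at most $\Phi(\Phi^{-1}(a)+m_0)$.

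**(c)** Suppose $k$ pairs satisfy the hypothesis with parameters $(\epsilon_j,\delta_j,m_j)$. For $\epsilon\ge0$, the profile of their product, in either order, is at most
$$\Gamma\Big(\sqrt{m_1^2+\dots+m_k^2},\,\epsilon\Big)+\delta_1+\dots+\delta_k.$$

At $\epsilon=0$, part (a) bounds the membership inference advantage, meaning the true positive rate minus the false positive rate, by $2\Phi(m_0/2)-1$. The optimal bound for general mechanisms is $(e^{\epsilon_0}-1+2\delta_0)/(e^{\epsilon_0}+1)$ (Kairouz et al., 2015). Rounded values are as follows.

| Reported $(\epsilon_0,\delta_0)$ | $m_0$ | Largest advantage, DP-SGD | Largest advantage, any mechanism |
|---|---|---|---|
| $(1,10^{-5})$ | $0.27$ | $0.11$ | $0.46$ |
| $(8,10^{-5})$ | $1.67$ | $0.60$ | $0.999$ |

Monotonicity also justifies Gaussian extrapolation in audits. Suppose an attack has false positive rate $a$ and true positive rate $\tau$, with $0<a<\tau<1$. Put
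$$\hat m=\Phi^{-1}(\tau)-\Phi^{-1}(a),\qquad\hat\epsilon=-\hat m\,\Phi^{-1}(a)-\hat m^2/2.$$
Then $\delta_{\rm rem}(\hat\epsilon)\ge\tau-e^{\hat\epsilon}a=\Gamma(\hat m,\hat\epsilon)$. By Theorem 3.3, $\delta_{\rm rem}(\epsilon)\ge\Gamma(\hat m,\epsilon)$ for every $\epsilon\ge\hat\epsilon$.

### 4.3 Limits of the Comparison

Our results concern the profile of a configuration, which is a worst case over gradient rules. The upper bounds therefore hold for every model. The auditing bound is a lower bound on this worst case, and need not bound the leakage of a particular model.

Monotonicity does not extend to replace-one adjacency. Consider one Poisson step in which a gradient $1$ is replaced by $-1$ and all other gradients are zero. The pair is
$$(1-q)N_0+qN_{1/\sigma},\qquad(1-q)N_0+qN_{-1/\sigma}.$$
Its total variation distance is $q\,\Gamma(2/\sigma,0)$, so its matching parameter at zero exceeds $1/\sigma$ when $q<1$ is close to one. The second distribution is at least $(1-q)N_0$, so the profile is at most $\Gamma(1/\sigma,\epsilon+\log(1-q))$. By (12) below, the matching parameter has limit superior at most $1/\sigma$ as $\epsilon\to\infty$.

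## 5 Conclusion

The profile of a Gaussian mixture against a Gaussian has a monotone matching parameter. For DP-SGD under add/remove adjacency, this shows that only removal needs to be accounted for, and that Poisson and deterministic batching exchange order at a single threshold. It also identifies the worst profile compatible with a reported $(\epsilon,\delta)$. The underlying convexity gives an RDP conversion that is optimal on an explicit range. Replace-one adjacency, where both distributions are mixtures, requires a different argument and is not settled here.

## A Proof of Proposition 3.2: Reduction to a Gaussian Mixture Pair

Fix a step $t$ and the earlier outputs, and let $x$ be the additional record. A minibatch from $D$ can be generated from a minibatch $B'$ from $D'$ as follows.

- For Poisson sampling, add $x$ with probability $q_t$.
- Without replacement, choose a uniform member of $B'$ and replace it by $x$ with probability $b_t/n$.
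- With replacement, put the positions of $B'$ in uniformly random order and replace the first $K\sim\mathrm{Binomial}(b_t,1/n)$ of them by $x$.

The last two constructions have the correct laws by Lemmas A.1 and D.1 of Birrell et al. (2024).

Let $\omega$ consist of $B'$ and the chosen member or ordering. The number $K$ of inserted copies of $x$ is independent of $\omega$. Given $\omega$, insertion changes the gradient sum by a vector $v_K$ with $\|v_K\|\le S_t$. Here $S_t=K$ for Poisson sampling and $S_t=2K$ otherwise. After a common translation and scaling, the two conditional output laws are $E_K[N_{v_K/\sigma_t}]$ and $N_0$.

We now reduce to scalar means, as in Choquette-Choo et al. (2024). If $N_0(A)=\Phi(z)$, the Neyman–Pearson lemma gives $N_v(A)\le\Phi(z+\|v\|)$. Hence, for every real $\epsilon$,
$$E_K[N_{v_K/\sigma_t}(A)]-e^\epsilon N_0(A)\le E[\Phi(z+S_t/\sigma_t)]-e^\epsilon\Phi(z)\le\delta_{P_t\|Q_t}(\epsilon),$$
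where $P_t=E[N_{S_t/\sigma_t}]$ and $Q_t=N_0$ on $\mathbb R$. The last inequality uses the event $(-z,\infty)$. Averaging over $\omega$ shows that $(P_t,Q_t)$ dominates step $t$.

By Zhu et al. (2022, Theorem 10), if each step is dominated by a fixed pair for every value of the earlier outputs, then the product of these pairs dominates the adaptive composition. Thus $\delta_{\rm rem}\le\delta_{P\|Q}$ on $\mathbb R$, and (1) gives $\delta_{\rm add}\le\delta_{Q\|P}$.

For equality, give $x$ a constant unit gradient $v$. Give every other record the gradient $0$ under Poisson sampling and $-v$ under fixed-size sampling. After translation and scaling, the components of the outputs along $v$ have laws $P$ and $Q$. ∎

## B Proof of Theorem 3.3: Single Crossing

Let $(P,Q)$ be a Gaussian mixture pair with $R>0$. Its privacy loss is
$$L(y)=\log\sum_jp_j\exp\!\left(\theta_j\cdot y-\|\theta_j\|^2/2\right).$$
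This function is convex, real-analytic and unbounded above. Since $E_Qe^L=1$, its infimum $l_0$ is negative or $-\infty$.

Let $\xi$ be a scalar standard Gaussian, and put $\ell_m(x):=mx-m^2/2$. Then $Ee^{\ell_m(\xi)}=1$ and $\Gamma(m,\epsilon)=E(e^{\ell_m(\xi)}-e^\epsilon)_+$.

Ehrhard's inequality (Ehrhard, 1983) states that, for nonempty convex sets $A,B\subset\mathbb R^d$ of Gaussian measure in $(0,1)$ and for $\lambda\in[0,1]$,
$$\Phi^{-1}\big(N_0(\lambda A+(1-\lambda)B)\big)\ge\lambda\,\Phi^{-1}(N_0(A))+(1-\lambda)\,\Phi^{-1}(N_0(B)).\tag{11}$$

**Lemma B.1.** There is a convex, strictly increasing bijection $h:\mathbb R\to(l_0,\infty)$ such that the law of $L$ under $Q$ is the law of $h(\xi)$.

*Proof.* For $t>l_0$, let $A_t=\{L\le t\}$. Both $A_t$ and its complement contain nonempty open sets, so $u(t):=\Phi^{-1}(Q(A_t))$ is finite. Because $L$ is convex, each $A_t$ is convex and
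$$\lambda A_s+(1-\lambda)A_t\subset A_{\lambda s+(1-\lambda)t}.$$
By (11), $u$ is concave on $(l_0,\infty)$, and hence continuous.

The function $u$ is nondecreasing and tends to $+\infty$. A concave function with these properties is strictly increasing. Level sets of a nonconstant real-analytic function are Lebesgue-null, so $u(t)\to-\infty$ as $t\downarrow l_0$. Thus $h=u^{-1}$ is defined on $\mathbb R$ and is convex and strictly increasing. Finally, $\Pr(h(\xi)\le t)=\Phi(u(t))=Q(L\le t)$ for $t>l_0$. ∎

**Lemma B.2.** Let $m>0$ and suppose $h\ne\ell_m$. Put $\Delta(\epsilon):=\delta_{P\|Q}(\epsilon)-\Gamma(m,\epsilon)$. If $\Delta(\epsilon_1)=0$, then $\Delta<0$ on $(-\infty,\epsilon_1)$ and $\Delta>0$ on $(\epsilon_1,\infty)$.

*Proof.* The function $k=h-\ell_m$ is continuous and not identically zero, and $Ee^{h(\xi)}=Ee^{\ell_m(\xi)}$. Hence $k$ takes a negative value. Since $k$ is convex, $\{k<0\}$ is an open interval, possibly unbounded, and $k>0$ outside its closure.

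Define
$$\kappa(t):=\Pr(h(\xi)>t)-\Pr(\ell_m(\xi)>t).$$
At $t=\ell_m(x)$, the second probability is $\Pr(\xi>x)=\Pr(h(\xi)>h(x))$. As $h$ is continuous and strictly increasing, $\kappa(t)$ has the same sign as $h(x)-t=k(x)$. There are therefore $-\infty\le t_1<t_2\le\infty$ such that $\kappa<0$ on $(t_1,t_2)$ and $\kappa>0$ outside $[t_1,t_2]$.

For any random variable $V$ we have $E(e^V-e^\epsilon)_+=\int_\epsilon^\infty e^t\Pr(V>t)\,dt$. Equality of the two exponential means gives $\int_{\mathbb R}e^t\kappa(t)\,dt=0$. It follows that
$$\Delta(\epsilon)=\int_\epsilon^\infty e^t\kappa(t)\,dt=-\int_{-\infty}^\epsilon e^t\kappa(t)\,dt.$$
The second expression is negative for $\epsilon\le t_1$, and the first is positive for $\epsilon\ge t_2$. On $(t_1,t_2)$ the function $\Delta$ is strictly increasing. Any zero lies in this interval, and the claim follows. ∎

**Lemma B.3.** We have $\mu(\epsilon)\to R$ as $\epsilon\to\infty$. If the pair is nondegenerate, then $h\ne\ell_m$ for every $m>0$.

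*Proof.* Write $\Gamma(m,\epsilon)=E(1-e^{\epsilon-V})_+$, where $V$ is normal with mean $m^2/2$ and variance $m^2$. This gives
$$(1-e^{-1})\,\Phi\!\left(\frac m2-\frac{\epsilon+1}m\right)\le\Gamma(m,\epsilon)\le\Phi\!\left(\frac m2-\frac\epsilon m\right).$$
Consequently, for fixed $m>0$,
$$\log\Gamma(m,\epsilon)=-(1+o(1))\frac{\epsilon^2}{2m^2}\qquad(\epsilon\to\infty).\tag{12}$$

Choose a mean $\theta_j$ of norm $R$. The inequality $P\ge p_jN_{\theta_j}$ and convexity of the profile in $P$ give
$$p_j\,\Gamma(R,\epsilon-\log p_j)\le\delta_{P\|Q}(\epsilon)\le\Gamma(R,\epsilon).$$
By (12), for each $m\in(0,R)$ we have $m<\mu(\epsilon)\le R$ for all large $\epsilon$. This proves the limit.

If $h=\ell_m$, then $\mu\equiv m$, and so $m=R$. Computing $E_Qe^{2L}$ in two ways yields
$$\sum_{i,j}p_ip_je^{\theta_i\cdot\theta_j}=e^{R^2}.$$
Every inner product is at most $R^2$, with strict inequality when $\theta_i\ne\theta_j$. There can thus be only one mean. ∎

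**Completing the proof.** We have
$$\delta_{P\|Q}(\epsilon)-\Gamma(0,\epsilon)=\begin{cases}E_Q(e^\epsilon-e^L)_+,&\epsilon<0,\\ E_Q(e^L-e^\epsilon)_+,&\epsilon\ge0.\end{cases}$$
This difference is zero exactly when $\epsilon\le l_0$. Hence $\mu(\epsilon)>0$ exactly when $\epsilon>l_0$.

Fix $\epsilon_1>l_0$ and set $m=\mu(\epsilon_1)$. By Lemma B.3, $h\ne\ell_m$. Lemma B.2 then gives $\delta_{P\|Q}(\epsilon)>\Gamma(m,\epsilon)$ for every $\epsilon>\epsilon_1$, which means $\mu(\epsilon)>\mu(\epsilon_1)$. The limit at infinity is in Lemma B.3. ∎

## C Proof of Theorem 3.5: RDP Conversion

By Theorem 3.4 it suffices to bound $\delta_{P\|Q}(\epsilon)$. The case $R=0$ is trivial, so let $h$ be as in Lemma B.1 and fix $\epsilon\ge0$. We first replace $h$ by an affine function that preserves the profile at $\epsilon$ and does not increase the moments.

**Lemma C.1.** There is an affine function $\ell$ with positive slope such that
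$$E(e^{\ell(\xi)}-e^\epsilon)_+=\delta_{P\|Q}(\epsilon),\qquad Ee^{\beta\ell(\xi)}\le Ee^{\beta h(\xi)}\quad\text{for all }\beta\ge1.$$

*Proof.* Let $x_0=h^{-1}(\epsilon)$, which exists because $\epsilon>l_0$. Consider the lines $\ell(x)=\epsilon+r(x-x_0)$. As $r$ runs over $[0,\infty)$, the quantity $E(e^{\ell(\xi)}-e^\epsilon)_+$ increases continuously from $0$ to $\infty$. Choose $r>0$ for which it equals $\delta_{P\|Q}(\epsilon)$. Both $h$ and $\ell$ exceed $\epsilon$ exactly on $(x_0,\infty)$, so
$$E\big[(e^{h(\xi)}-e^{\ell(\xi)})\,1_{\xi>x_0}\big]=0.\tag{13}$$

By (13) and continuity, $h(x_1)=\ell(x_1)$ for some $x_1>x_0$. Convexity gives $h\le\ell$ on $[x_0,x_1]$ and $h\ge\ell$ elsewhere. Put $c=e^{\ell(x_1)}$. On $(x_0,x_1]$ we have $e^h\le e^\ell\le c$, and on $[x_1,\infty)$ we have $c\le e^\ell\le e^h$. In both cases the mean value theorem gives
$$e^{\beta h}-e^{\beta\ell}\ge\beta c^{\beta-1}(e^h-e^\ell).$$
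By (13), the left side has nonnegative expectation over $\{\xi>x_0\}$. On $\{\xi\le x_0\}$ it is nonnegative pointwise. ∎

**Reduction to one parameter.** Let $r$ be the slope of $\ell$, and write $e^\ell=we^{\ell_r}$ with $w>0$. Then $Ee^{\beta\ell(\xi)}=w^\beta e^{\beta(\beta-1)r^2/2}$. We also have $Ee^{h(\xi)}=1$ and $Ee^{\alpha h(\xi)}\le e^{\alpha(\alpha-1)m^2/2}$. Lemma C.1 with $\beta=1$ and $\beta=\alpha$ therefore gives
$$w\le1,\qquad w\le w(r):=e^{-(\alpha-1)(r^2-m^2)/2}.$$

Define
$$C(w,r):=E(we^{\ell_r(\xi)}-e^\epsilon)_+=w\,\Gamma(r,\epsilon-\log w).$$
With $z=(\epsilon-\log w)/r-r/2$, its partial derivatives are
$$\partial_wC=\Phi(-z)>0,\qquad\partial_rC=w\phi(z)>0.\tag{14}$$
Let $F(r):=C(w(r),r)$. If $r\le m$, then $C(w,r)\le C(1,m)=F(m)$. If $r>m$, then $C(w,r)\le F(r)$. Hence
$$\delta_{P\|Q}(\epsilon)\le\sup_{r\ge m}F(r).\tag{15}$$

**Proof of (7).** Fix $r\ge m$ and let $V=\log w(r)+\ell_r(\xi)$, so that $Ee^{\alpha V}=e^{(\alpha-1)\rho}$. Under the probability measure with density proportional to $e^{\alpha V}$, the variable $V$ is still normal with variance $r^2$. Its density is thus at most $1/(\sqrt{2\pi}\,m)$, and
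$$F(r)\le\frac{e^{(\alpha-1)\rho}}{\sqrt{2\pi}\,m}\int_\epsilon^\infty(e^t-e^\epsilon)e^{-\alpha t}\,dt=\frac{e^{(\alpha-1)(\rho-\epsilon)}}{\sqrt{2\pi}\,m\,\alpha(\alpha-1)}.$$
Together with (15), this proves (7).

**Proof of (8).** For $r\ge m$, put $s=(\alpha-1)r$ and $z=(\epsilon-\log w(r))/r-r/2$. By (14),
$$F'(r)=w(r)\big[\phi(z)-s\,\Phi(-z)\big].$$
The assumed upper bound on $\epsilon$, together with $(\alpha-1)/2\le\alpha-\frac12$, gives
$$\epsilon+\frac{\alpha-1}2(r^2-m^2)\le\left(\alpha-\tfrac12\right)r^2-\frac1{\alpha-1}.$$
Subtracting $r^2/2$ and dividing by $r$ shows that $z\le s-1/s$.

Let $\eta=\phi(z)/\Phi(-z)$. The variance of $\xi$ conditioned on $\xi>z$ is $1+z\eta-\eta^2$, and it is nonnegative. Therefore
$$\eta-1/\eta\le z\le s-1/s.$$
Since $x\mapsto x-1/x$ is increasing on $(0,\infty)$, we obtain $\eta\le s$. Thus $F'(r)\le0$ for all $r\ge m$, and the supremum in (15) is $F(m)=\Gamma(m,\epsilon)$. ∎

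## D Proofs of Theorems 4.1 and 4.2: Comparison with Deterministic Batches

### D.1 Equal Noise

The Poisson pair is nondegenerate and has radius $\sqrt T/\sigma$. By Theorem 3.4, $\delta_{\mathcal P}(\epsilon)=\Gamma(\mu(\epsilon),\epsilon)$ for $\epsilon\ge0$.

Let $v=\Gamma(1/\sigma,0)\in(0,1)$. One Poisson step has total variation distance $v/T$. Coupling the steps independently gives
$$\delta_{\mathcal P}(0)\le1-(1-v/T)^T<v=\delta_{\mathcal D}(0).$$
On the other hand, $\mu(\epsilon)\to\sqrt T/\sigma>1/\sigma$, so $\delta_{\mathcal P}(\epsilon)>\delta_{\mathcal D}(\epsilon)$ for large $\epsilon$. Both profiles are continuous, and so they agree at some $\epsilon_*>0$. At that point $\mu(\epsilon_*)=1/\sigma$. Strict monotonicity of $\mu$ gives both inequalities of Theorem 4.1. ∎

### D.2 Equal $(\epsilon,\delta)$

The hypothesis says that $\mu(\epsilon_0)\le m_0$. The function $\mu$ is nondecreasing and every profile is nonincreasing. Hence
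$$\delta_{P\|Q}(\epsilon)\le\begin{cases}\Gamma(m_0,\epsilon),&-\infty<\epsilon\le\epsilon_0,\\ \delta_0,&\epsilon\ge\epsilon_0.\end{cases}\tag{16}$$

**Part (a).** Inequality (10) follows from (16) and Theorem 3.4. For $\epsilon\le\epsilon_0$, it is attained by one step with $q=1$ and $\sigma=1/m_0$.

For $\epsilon>\epsilon_0$, take one step with $q=\delta_0$. Its total variation distance is at most $\delta_0$, so it satisfies the hypothesis for every $\sigma$. As $\sigma\to0$, the event $\{y>1/(2\sigma)\}$ has probability tending to $\delta_0$ under $P$ and to $0$ under $Q$. Thus $\delta_{P\|Q}(\epsilon)\to\delta_0$.

**Part (b).** Put $\epsilon=-m_0\Phi^{-1}(a)-m_0^2/2$. The condition on $a$ is equivalent to $\epsilon\le\epsilon_0$. By domination and (16), the true positive rate is at most $e^\epsilon a+\Gamma(m_0,\epsilon)$. By (2), this equals $\Phi(\Phi^{-1}(a)+m_0)$.

**Part (c).** By (16), $\delta_{P_j\|Q_j}(\epsilon)\le\Gamma(m_j,\epsilon)+\delta_j$ for all real $\epsilon$. For any other Gaussian mixture pair $(P',Q')$ with privacy loss $L'$, Fubini's theorem gives
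$$\delta_{P_j\otimes P'\|Q_j\otimes Q'}(\epsilon)=E_{P'}\big[\delta_{P_j\|Q_j}(\epsilon-L')\big]\le\delta_{N_{m_j}\otimes P'\|N_0\otimes Q'}(\epsilon)+\delta_j.$$
Apply this inequality to the $k$ factors in turn. The resulting pair is Gaussian, with mean of norm $(m_1^2+\dots+m_k^2)^{1/2}$. This proves the bound in one order. The original product is a Gaussian mixture pair, so Theorem 3.4 gives the other. ∎
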